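# Stable Sparse VAR Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity allows an $n$-dimensional vector autoregression (VAR) to be fitted from far fewer than $n$ observations. But a sparse fit need not be stable, and the usual repairs destroy its sparsity or its accuracy. Here we give a randomized polynomial-time estimator whose output is always stable. Suppose the data come from a stationary Gaussian VAR(1) with at most $s$ nonzero coefficients per row. We take $s$ as known, along with bounds on the noise covariance and on the norm and resolvent of the transition matrix. From $T\gtrsim s\log^4n$ observations the estimator has, with high probability, $O(ns)$ nonzero entries and squared Frobenius error $O(ns\log^2n/T)$. This is the Lasso bound times $\log n$. At this sample size our bound on the transient growth of the fitted model is exponentially large. If also $T\ge\sqrt{ns}\log^{5/2}n$, a second version has the same sparsity and accuracy and forgets its initial state in $O(\log n)$ steps.

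## 1. Introduction

The VAR is the basic linear model for multivariate time series in control, econometrics and the sciences. In high dimensions its transition matrix must be given some structure, usually low rank or sparsity. With $s$ nonzero coefficients per equation, the Lasso and related methods need only of order $s\log n$ observations [2, 3, 4]. These analyses assume that the true model is stable, but they do not make the fitted model stable. An unstable fit has no steady state, and its long range forecasts diverge.

One approach is to perturb an unstable estimate. Orbandexivry et al. [5], Gillis et al. [6] and Noferini and Poloni [7] search locally for a nearest stable matrix. Tanaka and Katayama [8] and Jongeneel et al. [9] use a linear quadratic regulator (LQR), and [9] gives error bounds. In general these perturbations are dense. Dividing by the spectral radius keeps the zeros, but can ruin the accuracy (see Section 6).

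A second approach imposes both properties during fitting. He et al. [10] bound the spectral norm by one, which excludes many stable matrices. Heaps et al. [11] place a sparse prior on the stable region and use Markov chain Monte Carlo. Stabilization with a prescribed structure is difficult in general, since even static output feedback is NP-hard [12, 13].

For low rank, Rong and Solo [1] found a closed-form estimator that is stable and asymptotically efficient. They pointed out that no such guarantee was evident for sparsity. We know of no earlier polynomial-time estimator that is provably sparse, stable and accurate at close to the Lasso's sample size, unless the true matrix is assumed to be a contraction or similarly restricted.

In this paper we construct one. We vacate a few sparse directions of the state space and use them to hold a feedback controller for the rest. The main difficulty is that removing states can create more unstable poles than the vacated states can control. We avoid this by averaging each direction over $O(\log n)$ random coordinates.

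Section 2 sets out the model. We then develop:

1. in Section 3, a stabilizing correction of low rank;
2. in Section 4, a sparse stabilization theorem for any sufficiently accurate pilot estimate of bounded norm;
3. in Section 5, finite-sample guarantees for the sparse VAR(1).

Section 6 has an example and Section 7 has conclusions. The longer proofs are in the appendix.

**Notation.** $\rho(A)$, $\|A\|$ and $\|A\|_F$ are the spectral radius, spectral norm and Frobenius norm. $A'$ is the transpose and $\operatorname{nnz}(A)$ is the number of nonzero entries. For vectors, $|v|$ and $|v|_1$ are the Euclidean and $\ell_1$ norms. We take $n\ge2$. The letter $C$ denotes a number $M^c$, where $M\ge2$ is defined below and $c$ is an absolute constant that may change from line to line. "Polynomial time" means polynomially many real arithmetic operations, random draws, eigenvalue computations and convex programs of polynomial size.

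## 2. VAR(1) and its Resolvent

The model is
$$y_t=Fy_{t-1}+w_t,\qquad t=1,\dots,T, \tag{2.1}$$
where $y_t\in\mathbb R^n$ and $w_t$ is white noise with covariance $Q$. We write $\Pi$ for the steady state covariance, and
$$H(z)=(I-zF)^{-1},\qquad h(z)=\tfrac1n\operatorname{tr}H(z).$$

**Assumption A1.** For a known $M\ge2$, $\|F\|\le M$ and $\|H(z)\|\le M$ for all $|z|\le1$.

Every stable $F$ satisfies A1 for some $M$. Throughout, $r=1+1/(2M^2)$. We need two facts.

**Lemma 2A.** Under A1, $\|H(z)\|\le2M$ and $\operatorname{Re}h(z)>\frac12$ for $|z|\le r$.

*Proof.* Let $z_0$ be the point of the closed unit disc nearest to $z$. Then $\|(z-z_0)FH(z_0)\|\le\frac12$, which gives the first claim. Hence $|z\lambda|<1$ for each eigenvalue $\lambda$ of $F$, and so $\operatorname{Re}(1-z\lambda)^{-1}>\frac12$. Now average over $\lambda$. $\square$

**Lemma 2B.** Under A1, if $\rho(W)\le r^{-1/2}$ then
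$$\|W^t\|\le\exp\{C(1+\|W-F\|_F^2)\}\,r^{-t/4}.$$

*Proof.* Put $e=\|W-F\|_F^2$ and $Z=z(W-F)H$, so that $(I-zW)^{-1}=H(I-Z)^{-1}$. The function
$$u=2\operatorname{Re}\operatorname{tr}Z+2\log|\det(I-Z)|$$
is harmonic on $|z|<r^{1/2}$, and $u(0)=0$. The singular values $\sigma_i$ of $I-Z$ satisfy
$$\sum_i(\sigma_i^2-1-\log\sigma_i^2)=\|Z\|_F^2-u .$$
Each summand is nonnegative, so $u\le Ce$. Harnack's inequality then gives $u\ge-Ce$ on $|z|=r^{1/4}$. On that circle $-\log\sigma_i^2\le1+Ce$ for all $i$. Cauchy's estimate completes the proof. $\square$

## 3. A Stable Estimator with a Reduced-Rank Correction

Like [8, 9], we start from an LQR problem. We show that its gain can be replaced by an orthogonal projection of low rank.

Let $B$ be a real square matrix with $\|B\|\le3M/2$, so that $\|rB\|\le2M$. Put $\tau=(648M^6)^{-1}$ and $\gamma=4M^2\tau^2$. Let $P>0$ solve the Riccati equation
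$$P=\gamma I+r^2B'P(I+P)^{-1}B. \tag{3.1}$$
Let the columns of $L$ be orthonormal eigenvectors of $P$ for the eigenvalues above $\tau$. Let $d=d(B)$ be their number.

**Theorem 3A.**

(i) $G=(I-LL')B$ satisfies $\|G^t\|\le Cr^{-t}$.

(ii) $B$ has at most $Cd$ eigenvalues of modulus above $r^{-1/2}$.

(iii) Suppose $\Psi(z)$ and $R(z)$ are analytic on $|z|\le r$, have real coefficients, and satisfy
$$(I-zB)\Psi=I+zR,\qquad\|\Psi\|\le9M^2. \tag{3.2}$$
Then $d$ is at most $C$ times the mean of $\|R\|_F^2$ over $|z|=r$.

*Proof.* (i) From (3.1), $\gamma I\le P\le(\gamma+4M^2)I$. Since $p-p/(1+p)\le\tau^2$ for $0\le p\le\tau$,
$$r^2G'PG\le r^2B'\{P(I+P)^{-1}+\tau^2I\}B\le P-\gamma I+4M^2\tau^2I=P.$$
So $rP^{1/2}GP^{-1/2}$ is a contraction, which gives (i).

(ii) The matrix $rP^{1/2}BP^{-1/2}$ has norm at most $C$ and differs from that contraction by rank at most $d$. So at most $d$ of its singular values exceed one. By Weyl's inequality, any product of its eigenvalues has modulus at most $C^d$. Each eigenvalue counted in (ii) contributes a factor above $r^{1/2}$, and $\log r\ge1/C$.

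(iii) The form $x_0'Px_0$ is the minimum of $\sum_{t\ge0}(\gamma|x_t|^2+|u_t|^2)$ subject to $x_{t+1}=rBx_t+u_t$. Write $\Psi(rz)=\sum\Psi_tz^t$ and $rR(rz)=\sum R_tz^t$. By (3.2), $\Psi_0=I$ and $\Psi_{t+1}=rB\Psi_t+R_t$. So $x_t=\Psi_tx_0$, $u_t=R_tx_0$ is feasible. Parseval's identity gives
$$P\le81M^4\gamma I+\sum R_t'R_t=\tfrac\tau2I+\sum R_t'R_t .$$
Taking the trace over the range of $L$ yields $d\tau/2\le\sum\|R_t\|_F^2$. Now use Parseval's identity again. $\square$

**Theorem 3B.** Assume A1, $\|A\|\le M$ and $\|A-F\|_F\le\varepsilon$. Take $B=A$. Then $d\le C\varepsilon^2$, and the stable matrix $(I-LL')A$ is within $C\varepsilon$ of $F$ in Frobenius norm.

*Proof.* Use (3.2) with $\Psi=H$ and $R=(F-A)H$, and note that $\|LL'A\|_F\le M\sqrt d$. $\square$

*Remark.* (a) So if sparsity is not required, stability costs only a constant factor. But $LL'A$ may have $n^2$ nonzero entries.

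## 4. Stable Sparse VAR(1) Estimation

We now give the main result. It makes no assumption on how the pilot $A$ was obtained.

**Theorem 4A. Sparse Stabilization.** There is a randomized polynomial-time algorithm with input $(A,M,\varepsilon)$ whose output $\tilde F\in\mathbb R^{n\times n}$ is always stable. Suppose $F$ satisfies A1 and
$$\|A\|\le M,\qquad\|A-F\|_F\le\varepsilon,\qquad\varepsilon^2\le\frac{n}{C\log^3n}. \tag{4.1}$$
Then, with probability at least $1-1/n$,
$$\|\tilde F-F\|_F^2\le C\varepsilon^2\log n,$$
and off the diagonal $\tilde F$ differs from $A$ only in $C\varepsilon^2\log^2n$ rows and columns. On the same event one of the following holds for all $t\ge0$, at the user's choice:

(i) $\operatorname{nnz}(\tilde F)\le2\operatorname{nnz}(A)+2n$ and $\|\tilde F^t\|\le n^{C(1+\varepsilon^2)}e^{-t/C}$;

(ii) $\operatorname{nnz}(\tilde F)\le2\operatorname{nnz}(A)+n+C\varepsilon^4\log^3n$ and $\|\tilde F^t\|\le n^{C}e^{-t/C}$.

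*Proof.* See the appendix.

The algorithm has three steps.

1. Compress $A$ to the orthogonal complement of $N\le C\varepsilon^2\log n$ random sparse directions.
2. Build a controller with bounded entries in those $N$ directions. Version (i) uses two long scalar chains. Version (ii) uses many short chains to apply the projection of Theorem 3A after a delay.
3. Replace the dense connections between the controller and the other states by sparse ones.

*Remarks.*

(b) The error $\varepsilon^2$ may be almost as large as $n$. So the pilot may have a great many unstable eigenvalues, far outside the unit circle.

(c) Both versions give $\rho(\tilde F)\le e^{-1/C}$, a margin that does not depend on $n$.

(d) Version (i) allows transients of size $\exp(C\varepsilon^2\log n)$. Its steady state variance may then be very large, and storing it may need high precision. Version (ii) has $\|\tilde F^t\|\le1/n$ after $C\log n$ steps.

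(e) The added entries serve only to stabilize. They should not be read as evidence of causal links.

## 5. Finite-Sample Analysis

To apply Theorem 4A we need a pilot that is sparse, accurate and of bounded norm.

**Assumption A2.** Each row of $F$ has at most $s$ nonzero entries, with $s$ known. The $w_t$ are iid $N(0,Q)$ with $M^{-1}I\le Q\le I$, and $y_t$ is stationary.

**Lemma 5A.** Under A1, A2, let $T\ge Cs\log^2n$. A randomized polynomial-time estimator $A$ satisfies, with probability at least $1-2/n$,
$$\operatorname{nnz}(A)\le Cns,\qquad\|A\|\le C,\qquad\|A-F\|_F^2\le Cns\log n/T .$$

*Proof.* See the appendix.

**Theorem 5B. Stable Sparse Estimator.** Under A1, A2, let $T\ge Cs\log^4n$. There is a randomized polynomial-time estimator $\tilde F$ which is stable for every data record. With probability at least $1-3/n$,
$$\operatorname{nnz}(\tilde F)\le Cns,\qquad\|\tilde F-F\|_F^2\le C\,\frac{ns\log^2n}{T},\qquad\rho(\tilde F)\le e^{-1/C}.$$
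If also $T\ge\sqrt{ns}\log^{5/2}n$, the estimator can be chosen so that, on the same event, $\|\tilde F^t\|\le n^Ce^{-t/C}$ for all $t\ge0$.

*Proof.* Enlarge $M$ to cover the norm bound in Lemma 5A, and put $\varepsilon^2=Cns\log n/T$. Then (4.1) holds, and Theorem 4A(i) gives the first claim. Under the extra condition, $\varepsilon^4\log^3n\le Cns$. So Theorem 4A(ii) gives the second. $\square$

*Remark.* (f) Since $\|\Pi\|\le M^2$, the excess one-step prediction risk $\operatorname{tr}\{(\tilde F-F)\Pi(\tilde F-F)'\}$ obeys the same bound as the squared error.

## 6. An Example

We show that an accurate sparse pilot can be far from stable, even when the true system mixes quickly.

Let $s\ge400$ divide $n$. Let $\Omega$ be the adjacency matrix of a 100-regular graph on $s$ vertices, divided by 100, with $\|\Omega-\mathbf1\mathbf1'/s\|\le\frac14$. Such graphs exist for all large $s$ [24]. Put
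$$F=I_{n/s}\otimes2(\Omega-\mathbf1\mathbf1'/s),\qquad A=I_{n/s}\otimes2\Omega .$$
Then $\|F\|\le\frac12$, so A1 holds with $M=2$. The entries of $A-F$ are at most $2/s$, and $\|A-F\|_F^2=4n/s$. So $A$ meets the bounds of Lemma 5A whenever $T\le s^2$.

But $A$ has the eigenvalue 2 with geometric multiplicity $n/s$. Any stabilizing correction therefore has rank at least $n/s$, which matches the order in Theorem 3B. A stable multiple $\alpha A$ needs $|\alpha|<\frac12$, and then $\|\alpha A-F\|_F^2\ge n/400$. By contrast, once $s\ge C\log^3n$, Theorem 4A(i) gives a stable matrix with at most $202n$ nonzero entries and squared error at most $C(n/s)\log n$.

## 7. Conclusions

Under A1 and A2, a VAR(1) can be estimated in polynomial time by a matrix that is both sparse and stable, with only logarithmic losses relative to the Lasso bounds. A logarithmic settling time is also available once $T$ exceeds $\sqrt{ns}$ by logarithmic factors. We have not determined whether that settling time is attainable in polynomial time when $T$ is near $s\log n$, or whether the extra $\log n$ in the error is needed.

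## 8. Appendix: Proofs

We use five lemmas. In them we assume $2M\le n$, which is justified in the proof of Theorem 4A.

**Vacating directions.** Let $Nk\le n$. Choose uniformly at random $N$ disjoint groups $I_1,\dots,I_N$ of $k$ coordinates, and independent random signs $\sigma_i$. Let $U$ have columns $u_a=k^{-1/2}\sum_{i\in I_a}\sigma_ie_i$. Complete it to an orthogonal matrix $O=[V,U]$, where each column of $V$ is supported in one group or is a coordinate vector outside the groups.

The next lemma is an approximate form of a known fact. Compressing $F$ along a vector $u$ with $u'H(z)u=h(z)$ differentiates its characteristic polynomial [14]. By the Gauss–Lucas theorem this preserves stability.

**Lemma U.** Assume A1, $\|A\|\le M$ and $\|A-F\|_F\le\varepsilon$. Let $B=V'AV+D$, where $\|D\|\le1$ and $\|D\|_F\le\varepsilon$. Then $\mathrm E\,d(B)\le C(\varepsilon^2+N/k)$.

*Proof.* Put
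$$\Phi=H-HUU'H/h,\qquad\Psi=V'\Phi V,\qquad\Xi=U'HU/h-I .$$
By Lemma 2A these are analytic on $|z|\le r$, and $\|\Psi\|\le2M+8M^2\le9M^2$. Direct multiplication gives $V'(I-zF)\Phi V=I$ and $U'\Phi=-\Xi U'H$. Using $VV'=I-UU'$, we obtain (3.2) with
$$R=-V'FU\,\Xi\,U'HV-(B-V'FV)\Psi .$$
Hence $\|R\|_F\le C(\|\Xi\|_F+\varepsilon)$.

Fix $z$ and put $Z=H-hI$. This matrix has trace zero and norm at most $4M$, and $\Xi=U'ZU/h$. The average of $|Z_{ij}|^2$ over $i\ne j$ is at most $\|Z\|^2/(n-1)$. Averaging over the signs and then the groups gives
$$\mathrm E|u_a'Zu_b|^2\le\frac{\|Z\|^2}{n-1}\quad(a\ne b),\qquad\mathrm E|u_a'Zu_a|^2\le\frac{\|Z\|^2}{k}+\frac{2\|Z\|^2}{n-1}.$$
Here $\|Z\|^2/k$ bounds the variance of the mean of $k$ diagonal entries sampled without replacement. Since $Nk\le n$, summing gives $\mathrm E\|\Xi\|_F^2\le CN/k$. Now apply Theorem 3A(iii). $\square$

**Separating eigenvalues.** The next proof adapts Minami's estimate [15], using fractional moments as in [16]. Related results for sparse complex perturbations are in [17]. Put $\delta=n^{-41}$.

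**Lemma S.** Let $B_0$ be real, of order at most $n$, with $\|B_0\|\le n-1$. Let $D$ be diagonal with iid entries uniform on $[-1/n,1/n]$. With probability $1-O(n^{-3/2})$, the eigenvalues of $B_0+D$, counted with multiplicity, split into two sets. Each set is closed under conjugation and has pairwise distances above $\delta$.

*Proof.* Fix $z\in\mathbb C$ and let $Z=(zI-B_0-D)^{-1}$. Take an index set $\mathcal J=\{i_1,\dots,i_m\}$. Let $f_j$ be the principal minor of $zI-B_0-D$ with $i_1,\dots,i_j$ deleted. These minors are nonzero almost surely.

Jacobi's identity gives $\det Z_{\mathcal J\mathcal J}=f_m/f_0$. Also $f_{j-1}/f_j=\zeta_j-D_{i_ji_j}$, where $\zeta_j$ does not depend on the entries of $D$ at $i_1,\dots,i_j$. For every $\zeta\in\mathbb C$, $\mathrm E|\zeta-D_{ii}|^{-3/4}\le4n^{3/4}$. Integrating in the order $i_1,i_2,\dots$ gives
$$\mathrm E|\det Z_{\mathcal J\mathcal J}|^{3/4}\le(4n^{3/4})^m .$$
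Expanding in principal minors, we find
$$\mathrm E\max_{|u|=n^{-3}}|\det(I+uZ)|^{3/4}\le(1+4n^{-3/2})^n\le e^4 .$$
By Jensen's formula, $\max|\det(I+uZ)|\ge\prod_\lambda\max(1,n^{-3}/|z-\lambda|)$. So the probability of $j$ or more eigenvalues within $3\delta$ of $z$ is at most $e^4(3n^{-38})^{3j/4}$.

Use this with $j=3$ on a $\delta$-net of the disc $|z|\le n$, which has $O(n^{84})$ points. Use it with $j=2$ on a $\delta$-net of $[-n,n]$, which has $O(n^{42})$ points. The total probability is $O(n^{-3/2})$.

Outside these events, pairs of eigenvalues at distance at most $\delta$ are disjoint, and no such pair comes within $\delta$ of the real axis. Take one member of each pair in the upper half plane, together with its conjugate, as the first set. The remaining eigenvalues form the second. $\square$

**A scalar chain.** Moving selected poles through their left eigenvectors is classical [18]. The point of the next lemma is that a long enough controller does this with bounded entries.

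**Lemma P.** Let $B$ be real, of order at most $n$. Let $\Lambda$ be a set of $m$ of its eigenvalues, closed under conjugation, with moduli at most $2M$ and pairwise distances above $\delta$. Let $\ell\ge16(m+1)\log n$. With probability $1-O(n^{-3/2})$ we can compute real vectors with $|b|,|c|\le n^{-2}$, and a real tridiagonal $\ell\times\ell$ matrix $K$ with entries at most $32M$ in modulus, such that
$$\begin{bmatrix}B&be_\ell'\\ e_1c'&K\end{bmatrix}$$
has the eigenvalues of $B$ with $\Lambda$ removed, together with $\ell+m$ zeros.

*Proof.* For $m=0$ take $b,c,K$ to be zero. Otherwise put $g=32M$, $\pi(z)=\prod_{\lambda\in\Lambda}(z-\lambda)$ and $\pi_\lambda=\prod_{\nu\in\Lambda\setminus\{\lambda\}}(\lambda-\nu)$. Partial fractions give
$$\frac{z^{\ell+m}}{\pi(z)}=q(z)+\sum_{\lambda\in\Lambda}\frac{\lambda^{\ell+m}}{\pi_\lambda(z-\lambda)}, \tag{8.1}$$
where $q$ is real and monic of degree $\ell$.

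We first bound the roots of $q$. Write $\prod_\lambda(1-\lambda/z)^{-1}=\sum_{j\ge0}a_jz^{-j}$. Then $|a_j|\le2^{j+m}(2M)^j$ and $z^{-\ell}q(z)=\sum_{j\le\ell}a_jz^{-j}$. For $|z|\ge g$ the full series has modulus at least $2^{-m}$. Its tail is at most $2^m\sum_{j>\ell}8^{-j}<2^{-m}$. So all roots of $q$ have modulus below $g$.

Let $K$ have all subdiagonal entries equal to $g$. Give it a diagonal block $[\alpha]$ for each real root $\alpha$ of $q$, and a block $\left[\begin{smallmatrix}\alpha&-\beta^2/g\\ g&\alpha\end{smallmatrix}\right]$ for each pair $\alpha\pm i\beta$. Set its other entries to zero. Then
$$\det(zI-K)=q(z),\qquad e_\ell'(zI-K)^{-1}e_1=g^{\ell-1}/q(z).$$

Take unit vectors with $v_\lambda'B=\lambda v_\lambda'$ and $v_{\bar\lambda}=\bar v_\lambda$. Draw $b$ uniformly from the sphere of radius $n^{-2}$. The real or imaginary part of $v_\lambda$ has norm at least $2^{-1/2}$. So $|v_\lambda'b|\ge n^{-5}$ for all $\lambda$, with probability $1-O(n^{-3/2})$. Set
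$$c=-g^{1-\ell}\sum_{\lambda\in\Lambda}\frac{\lambda^{\ell+m}}{\pi_\lambda}\,\frac{v_\lambda}{v_\lambda'b}.$$
This vector is real, and $|c|\le16^{1-\ell}n^{42m+7}\le n^{-2}$. By the Schur complement formula and (8.1), the characteristic polynomial of the block matrix is
$$\det(zI-B)\{q(z)-g^{\ell-1}c'(zI-B)^{-1}b\}=\det(zI-B)\,z^{\ell+m}/\pi(z).\qquad\square$$

**Parallel chains.** Both versions of the algorithm produce a matrix of the form
$$W=\operatorname{diag}(B,K)+X_1Y_1'+Y_2X_2',\qquad\|Y_1\|_F,\|Y_2\|_F\le1/n, \tag{8.2}$$
where $X_1$ and $X_2$ each consist of $m$ columns of the identity belonging to the $K$ block. Version (ii) uses predictor feedback [19].

**Lemma D.** Let $B$ have order $n-N$ and $\|B\|\le3M/2$. Put $d=d(B)$ and $\ell=\lceil9\log_2n\rceil$, and suppose $N\ge\ell d$. We can compute $W$ of the form (8.2) with $m=d$ and
$$\|K\|_F^2\le CN,\qquad\operatorname{nnz}(K)\le2\ell d^2,\qquad\|W^t\|\le n^Cr^{-t}.$$

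*Proof.* With $L$ as in Section 3, introduce states $\xi_1,\dots,\xi_\ell\in\mathbb R^d$ and the updates
$$x^+=Bx+L\xi_\ell,\qquad\xi_{j+1}^+=\xi_j,\qquad\xi_1^+=-L'B\hat x,$$
where $\hat x=B^\ell x+\sum_jB^{j-1}L\xi_j$. Then $\hat x_t=x_{t+\ell}$ and $\hat x_{t+1}=(I-LL')B\hat x_t$.

Put $g=4M$ and rescale to $\zeta_j=n^2g^{j-\ell}\xi_j$. The updates become
$$x^+=Bx+n^{-2}L\zeta_\ell,\qquad\zeta_{j+1}^+=g\zeta_j,$$
$$\zeta_1^+=-n^2g^{1-\ell}L'B^{\ell+1}x-\sum_jg^{1-j}L'B^jL\,\zeta_j .$$
Let $W$ be this matrix, padded with zeros. Both coupling matrices have spectral norm at most $n^{-2}$, and $\|g^{1-j}L'B^jL\|\le g2^{-j}$. This gives (8.2), the bounds on $K$, and $\|W\|\le C$.

A unit initial state has $|\hat x_0|\le n^C$. For $t\ge\ell$ the state at time $t$ is a linear function of $\hat x_{t-\ell},\dots,\hat x_{t-1}$ of norm at most $n^C$, so Theorem 3A(i) gives the decay. For $t<\ell$ use $\|W\|\le C$. $\square$

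**Thinning the connections.** We use the following result [20]. If $Z$ is $n\times j$ with orthonormal columns, one can find in polynomial time a set $\mathcal J$ of $j$ rows with $\|Z_{\mathcal J}^{-1}\|\le\sqrt{1+4j(n-j)}\le2n$. Interpolating from such rows is the device of [21].

**Lemma T.** Let $W$ have the form (8.2), with $\|W^t\|\le\Gamma r^{-t/4}$ and $\Gamma\ge n$. We can replace $Y_1,Y_2$ by matrices of Frobenius norm at most 2, with at most $Cm^2\log\Gamma$ nonzero entries, so that the new matrix satisfies $\|\tilde W^t\|\le C\Gamma^4r^{-t/16}$.

*Proof.* Let $J=\lceil C\log\Gamma\rceil$. Let $Z$ be an orthonormal basis for the columns of $W^tX_1$, $0\le t<J$. Choose rows $\mathcal J$ as above and define
$$\tilde Y_1'x=Y_1'ZZ_{\mathcal J}^{-1}x_{\mathcal J}.$$
Then $\tilde Y_1$ has at most $mJ$ nonzero rows, and $\|\tilde Y_1\|_F\le2$. The difference $\Delta=\tilde Y_1-Y_1$ satisfies $\Delta'W^tX_1=0$ for $t<J$.

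For $|z|\le r^{1/8}$ put $\mathcal R=(I-zW)^{-1}$. Then $\|\mathcal R\|\le C\Gamma$ and $\|z\Delta'\mathcal RX_1\|\le C\Gamma r^{-J/8}\le\frac12$. Hence
$$(I-zW-zX_1\Delta')^{-1}=\mathcal R+z\mathcal RX_1(I-z\Delta'\mathcal RX_1)^{-1}\Delta'\mathcal R$$
is analytic there, with norm at most $C\Gamma^2$. Cauchy's estimate gives $\|(W+X_1\Delta')^t\|\le C\Gamma^2r^{-t/8}$. Repeat the argument for the transpose of this matrix, with $X_2,Y_2$ and radius $r^{1/16}$. $\square$

**Proof of Theorem 4A.** First compute $d(A)$. If it is zero, return $A$. All claims then hold by Theorem 3A(i). Otherwise Theorem 3B gives $\varepsilon^2\ge1/C$. By taking the constant in (4.1) large, we may then assume that $n$ exceeds any fixed power of $M$. In particular $2M\le n$ and $n^{-1/2}\le\varepsilon$.

*Parameters.* Draw $U,V$ as above and $D$ as in Lemma S. Put $B=V'AV+D$ and $d=d(B)$. By Lemma U and Markov's inequality there is a constant $C_1$ such that
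$$d\le C_1(\varepsilon^2+N/k) \tag{8.3}$$
with probability at least $0.9$.

By Theorem 3A(ii) there is a constant $C_0$ with the following property. If $N\ge C_0(d+1)\log n$, then Lemma D applies, and $\ell=N/2$ meets the length condition of Lemma P for any set of eigenvalues of $B$ of modulus above $r^{-1/2}$. Choose
$$k=\lceil2C_0C_1\log n\rceil,\qquad N=2\lceil C_0(C_1\varepsilon^2+1)\log n\rceil .$$
Then (8.3) implies $N\ge C_0(d+1)\log n$ and $d\le C\varepsilon^2$. Also $N\le C\varepsilon^2\log n$, and (4.1) gives $Nk^2\le n/100$.

*The controller.* For version (i), split the eigenvalues of $B$ of modulus above $r^{-1/2}$ into two sets by Lemma S. Apply Lemma P to $B$ and the first set, with $\ell=N/2$. Apply it again to the resulting matrix and the second set. This gives $W$ of the form (8.2), with $m=2$, $\operatorname{nnz}(K)\le3N$, $\|K\|_F^2\le CN$ and $\rho(W)\le r^{-1/2}$. Further,
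$$\|W-O'FO\|_F\le2\varepsilon+M\sqrt{2N}+\|K\|_F+2\le C\sqrt N. \tag{8.4}$$
Since $O'FO$ satisfies A1, Lemma 2B allows $\Gamma=e^{CN}$ in Lemma T.

For version (ii), take $W$ from Lemma D. Then (8.4) holds again, and we can take $\Gamma=n^C$.

In either case apply Lemma T and return $\tilde F=O\tilde WO'$. The error bound follows from (8.4), and the bounds on $\|\tilde F^t\|$ follow from Lemma T. If $i\ne j$ both lie outside the $Nk$ grouped coordinates, then $\tilde F_{ij}=A_{ij}$.

*Sparsity.* Let $k_i=k$ if coordinate $i$ lies in a group, and $k_i=1$ otherwise. An off-diagonal entry $A_{ij}$ produces at most $k_ik_j$ nonzero entries in $VV'AVV'$. We have
$$\mathrm E\,k_ik_j\le(1+Nk^2/n)^2\le1.03 .$$
Apply Markov's inequality to the sum of the nonnegative terms $k_ik_j-1$. With probability at least $0.97$, these entries number at most $2\operatorname{nnz}(A)$.

The diagonals of $A$ and $D$ produce at most $n+Nk^2$ entries. Every nonzero entry of $\tilde W$ outside the $B$ block produces at most $k^2$. So
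$$\operatorname{nnz}(\tilde F)\le2\operatorname{nnz}(A)+n+k^2\{N+\operatorname{nnz}(K)+Cm^2\log\Gamma\}.$$
In version (i) the last term is at most $C\varepsilon^2\log^3n$, which is at most $n$ by (4.1). In version (ii) it is at most $C\varepsilon^4\log^3n$.

*Probability.* The required events can be checked without knowing $F$, and they hold together with probability at least $\frac12$. Make up to $\lceil\log_2n\rceil$ independent attempts. Return the zero matrix if all attempts fail, if a step cannot be carried out, or if the result is not stable. So the output is stable for every input. $\square$

**Proof of Lemma 5A.** The first step is the usual Lasso analysis [2, 4]. Put
$$S_{00}=\tfrac1T\sum_{t=1}^Ty_{t-1}y_{t-1}',\qquad S_{10}=\tfrac1T\sum_{t=1}^Ty_ty_{t-1}'.$$
For a unit vector $v$, the series $v'y_t$ and $w_{i,t}\pm y_{j,t-1}$ are Gaussian with spectral density at most $C$. So their sample second moments deviate from their means by more than $x\le1$ with probability at most $2e^{-Tx^2/C}$.

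A net argument over sparse vectors, and polarization, give two bounds with joint probability at least $1-1/n$:

- Every principal submatrix of $S_{00}-\Pi$ of order at most $2s$ has norm at most $1/(50M)$.
- Every entry of $S_{10}-FS_{00}$ is at most $\mu/2$ in modulus, where $\mu=C\sqrt{\log n/T}$.

Let row $i$ of $\hat A$ minimize $\frac1{2T}\sum_t(y_{i,t}-f'y_{t-1})^2+\mu|f|_1$. Let $v$ be its error and $\mathcal J$ the true support. Comparison with the true row gives
$$v'S_{00}v\le3\mu|v_{\mathcal J}|_1-\mu|v_{\mathcal J^c}|_1 ,$$
so $|v|_1\le4\sqrt s|v|$. Split $v$ into blocks of $s$ coordinates in decreasing order of modulus. Their norms sum to at most $|v|+|v|_1/\sqrt s\le5|v|$. Since $\Pi\ge I/M$, this gives $v'S_{00}v\ge|v|^2/(2M)$. Therefore $|v|\le6M\mu\sqrt s$ and $|v|_1\le24M\mu s$.

Next find a matrix $\bar A$, with column $\ell_1$ norms $c_j$, satisfying the convex constraints
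$$\|\bar A\|\le M,\qquad\sum_jc_j^2\le M^2ns,\qquad\|\bar A-\hat A\|_F\le6M\mu\sqrt{ns},$$
and such that each row of $\bar A-\hat A$ has $\ell_1$ norm at most $24M\mu s$. The matrix $F$ is feasible, by Cauchy–Schwarz on its columns. Each row of $\bar A$ is within $Cs\mu$ of an $s$-sparse vector in $\ell_1$ norm. Hence $\sum_j\min(|\bar a_{ij}|,\mu)\le Cs\mu$.

Finally we round at random, as in [22]. Put $\theta_j=\min(\mu,1/c_j)$. Independently replace each entry with $|\bar a_{ij}|<\theta_j$ by $\theta_j\operatorname{sign}\bar a_{ij}$ with probability $|\bar a_{ij}|/\theta_j$, and by zero otherwise. Call the result $A$. Then
$$\mathrm E\operatorname{nnz}(A)\le\sum_{i,j}\{\min(1,|\bar a_{ij}|/\mu)+|\bar a_{ij}|c_j\}\le Cns .$$
The entries of $A-\bar A$ are independent, centred and bounded by $\mu$. Their variances sum to at most $Cs\mu^2\le1$ in each row, and to at most $\theta_jc_j\le1$ in each column. So $\mathrm E\|A-\bar A\|_F^2\le Cns\mu^2$.

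By [23], a matrix with independent centred entries bounded by $\mu$, and with row and column variance sums at most one, has expected norm $O(1+\mu\sqrt{\log n})$. Here this is $O(1)$. By Markov's inequality, $\operatorname{nnz}(A)$, $\|A-\bar A\|_F^2$ and $\|A-\bar A\|$ are all within six times their expectation bounds with probability at least $\frac12$. This can be checked, so $\lceil\log_2n\rceil$ attempts suffice. The triangle inequality completes the proof. $\square$
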